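\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}

\title{A Short Proof of Cost-Optimal Learning of Causal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the design of interventions that identify a causal graph at minimum total cost. Kocaoglu, Dimakis and Vishwanath showed that an optimal design leaves a maximum weighted independent set untouched and intervenes once on every other variable, and that it can be found in polynomial time for a chordal skeleton. The substance of their theorem is that a successful design must separate every edge. We give a short, self-contained proof by writing down two causal graphs that differ in a single edge. The proof also applies when the Markov equivalence class is known in advance: We take the pointwise maximum of two topological numberings and break one tie in both ways. This replaces the analysis of Meek rules, and the sequence of covered edge reversals, on which earlier proofs rely.
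\end{abstract}

\section{Introduction}
Observational data usually leaves the directions of some causal edges undecided. Experiments can settle them, but some variables are much more expensive to randomize than others. It is therefore natural to ask for the cheapest collection of experiments, fixed in advance, that is certain to reveal the causal graph.

Kocaoglu, Dimakis and Vishwanath \cite{KDV} answered this question for additive costs. Their main result \cite[Theorem 2]{KDV} says that it is optimal to set aside a maximum weighted independent set, color the other vertices, and intervene on each color class. It rests on a characterization \cite[Theorem 1]{KDV}: A design learns every causal graph with a given skeleton exactly when, for each edge, some experiment contains just one of its endpoints. The delicate direction is necessity, since the direction of an edge can often be deduced from other edges.

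In this paper we prove both statements. The results of \cite{KDV} on a bounded number of interventions concern a different problem, which we do not treat.

\medskip
\noindent\textbf{Our Contributions:} The theorems are known, and our contribution is the proof. For each undecided edge $uv$, we exhibit two Markov equivalent graphs that differ only in $uv$. An experiment that does not separate $u$ from $v$ cannot tell them apart.
\begin{itemize}
\item For the theorem as stated in \cite{KDV}, it is enough to list $u$ and $v$ first and exchange them. Chordality plays no role.
\item The stronger form of the theorem requires both graphs to lie in a prescribed Markov equivalence class. We obtain them in one step, by sorting the vertices according to $\max(h_1,h_2)$ for two topological numberings $h_1,h_2$. This is the main new argument.
\item For the chordal graphs without immoralities used in the proof in \cite{KDV}, the pair comes from deleting a simplicial vertex and applying induction.
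\end{itemize}

Our tools are orderings of the vertices. The only outside result used in the proofs is that a chordal graph has a simplicial vertex, and it is needed only for the last item and for the running time.

\section{Background and Notation}
This section fixes the learning model and recalls the graph theory that we need. All graphs are finite and have vertex set $V$, with $n=|V|$, unless vertices are explicitly deleted.

\subsection{Causal Graphs, Interventions and Outcomes}
Causal graphs are directed acyclic graphs (DAGs). The \emph{skeleton} of a DAG is obtained by forgetting the directions of its arrows. An \emph{immorality} is a pair of arrows $x\to y\leftarrow z$ with $x,z$ distinct and non-adjacent. Two DAGs are \emph{(Markov) equivalent} if they have the same skeleton and the same immoralities. This holds if and only if they encode the same conditional independences \cite{VP}. The \emph{undirected edges of the essential graph} of an equivalence class are, by definition, the edges on whose direction two members of the class disagree.

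An \emph{intervention} on $I\subseteq V$ turns $D$ into the DAG $D^I$ obtained by deleting every arrow whose head is in $I$. Its \emph{outcome} is the equivalence class of $D^I$. Under the assumptions of \cite{KDV} (no hidden variables, perfect interventions, faithfulness), this is what conditional independence tests reveal. A \emph{design} is a collection $\cI=\{I_1,\dots,I_m\}$ of interventions. The observational outcome, for $I=\emptyset$, is always available.

\begin{definition}
Let $\cD$ be a family of candidate DAGs with a common skeleton. A design $\cI$ learns an edge if any two candidates that have the same outcome for every $I\in\cI\cup\{\emptyset\}$ agree on its direction. It learns $\cD$ if it learns every edge.
\end{definition}

In \cite{KDV}, learning is described by a procedure: Run the independence tests, orient the edges between each $I$ and its complement, and apply the Meek orientation rules. Our proof covers that definition as well. For sufficiency we only orient edges between $I$ and its complement. For necessity we produce two candidates with the same outcomes, and the procedure returns the same answer on both.

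\subsection{Separating Systems, Orderings, Chordal Graphs}
\begin{definition}
A set $I$ separates an edge $uv$ if $|I\cap\{u,v\}|=1$. A design is a $G$-separating system if each edge of the undirected graph $G$ is separated by one of its sets.
\end{definition}

Any ordering of $V$ turns an undirected graph into a DAG, its \emph{forward orientation}, in which every edge points to its later endpoint. A \emph{topological numbering} of a DAG is a function $h:V\to\mathbb{Z}$ with $h(x)<h(y)$ for every arrow $x\to y$. Every DAG has one, and adding a constant gives another.

We write $N(s)$ for the set of neighbors of $s$, and $\chi(G)$ for the chromatic number of $G$. A graph is \emph{chordal} if it has no induced cycle of length at least four. This property passes to induced subgraphs. A vertex $s$ is \emph{simplicial} if $N(s)$ is a clique. By a theorem of Dirac \cite{Dirac}, every nonempty chordal graph has a simplicial vertex. In a \emph{perfect elimination ordering} (PEO), the earlier neighbors of each vertex form a clique. Equivalently, the forward orientation has no immoralities.

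\section{Related Work}
Separating systems of graphs were studied by Cai \cite{Cai}. Their role in experiment design was developed in \cite{Eberhardt,Hyttinen,HB14}, and \cite{HB12} characterizes the DAGs that a given design cannot distinguish. With a limit on the number of interventions, minimizing the cost is NP-hard \cite{Lindgren}.

The proof of necessity in \cite{KDV} invokes a lemma extracted from \cite{Shanmugam}. It has two parts: Any clique of a chordal graph can come first in a DAG without immoralities, and the Meek rules then do not help to orient that clique. The first part is classical, and is obtained in \cite{HB14} from the correctness of lexicographic breadth-first search. We reprove it by an elementary induction (Lemma~\ref{lem:peo}), for which we claim no novelty. We do not need the second part.

The closest work, and the simplest earlier proof that we know for a general equivalence class, is by Choo, Shiragur and Bhattacharyya \cite{CSB}. An edge is \emph{covered} if its endpoints have the same parents apart from each other. They show that a design that identifies a DAG must separate its covered edges. They then apply the theorem of Chickering \cite{Chickering} that equivalent DAGs are joined by a sequence of covered edge reversals. Chickering's proof selects an edge by two nested extremal choices, shows by cases that it is covered, checks that its reversal preserves acyclicity and equivalence, and repeats. The idea of testing a design on a single reversible edge belongs to these papers, and the statement of our Lemma~\ref{lem:max} follows from Chickering's theorem. Our proof of it goes directly to the required edge, with no iteration and no acyclicity check.

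We are not aware of an earlier use of the maximum of two numberings for this purpose, but there are related ideas. The PEOs of a chordal graph, read backwards, form an antimatroid (see \cite{Chandran}), so their final segments are closed under union. Taking a maximum likewise takes unions of final segments. Elimination orders shared by a whole equivalence class are studied in \cite{Mokhtarian}.

Once the characterization is available, our cost comparison is that of \cite{KDV}, written without separating system matrices. The two algorithms for chordal graphs are due to Frank \cite{Frank} and Gavril \cite{Gavril}, and we include their proofs for completeness.

\section{Graph Separating Systems, Orderings and Intervention Design}
We now characterize the designs that succeed. The question depends on which causal graphs are regarded as candidates, and we cover three choices. Case (a) below is the statement in \cite{KDV}. Case (b) is the application that motivates it, where the design is chosen after the essential graph is known. Case (c) is the version addressed by the proof in \cite{KDV}.

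\begin{theorem}
\label{thm:sep}
Let the undirected graph $G$ and the family $\cD$ be given in one of the following ways:
\begin{enumerate}
\item[(a)] $G$ is arbitrary, and $\cD$ consists of all DAGs with skeleton $G$.
\item[(b)] $\cD$ is an equivalence class, and $G$ consists of the undirected edges of its essential graph.
\item[(c)] $G$ is chordal, and $\cD$ consists of all DAGs with skeleton $G$ and no immoralities.
\end{enumerate}
Then a design learns an edge of $G$ if and only if one of its sets separates that edge. In particular, it learns $\cD$ if and only if it is a $G$-separating system.
\end{theorem}
\begin{proof}
Deferred to the appendix.
\end{proof}

Since the theorem holds edge by edge, it also applies to a single undirected component of the essential graph. In each case the task is to find two equivalent candidates that differ only in a given edge $uv$. In (a) and (c) we can place $u$ and $v$ first. In (b) this may be impossible, because the class may force arrows into $u$ and $v$. The next construction handles this.

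\subsection{The Maximum of Two Numberings Stays in the Class}

\begin{lemma}
\label{lem:max}
Let $D_1$ and $D_2$ be equivalent DAGs, with $u\to v$ in $D_1$ and $v\to u$ in $D_2$. Then their equivalence class contains two DAGs that differ only in the direction of $uv$.
\end{lemma}
\begin{proof}
Take topological numberings $h_1,h_2$ of $D_1,D_2$, shifted so that $h_1(v)=h_2(u)=0$, and let
\[
h=\max(h_1,h_2).
\]
Sort the vertices by increasing $h$, breaking ties arbitrarily, and let $D$ be the forward orientation of the common skeleton.

\emph{No immorality is lost.} An arrow common to $D_1$ and $D_2$ strictly increases both $h_1$ and $h_2$. Hence it strictly increases $h$, and belongs to $D$.

\emph{No immorality is created.} Given $y$, choose $i$ with $h(y)=h_i(y)$. Every parent $x$ of $y$ in $D$ satisfies
\[
h_i(x)\le h(x)\le h(y)=h_i(y),
\]
so it is a parent of $y$ in $D_i$. Thus an immorality of $D$ at $y$ is an immorality of $D_i$.

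Therefore $D$ is in the class, however the ties are broken. Finally, $h_1(u)<0$ and $h_2(v)<0$ give $h(u)=h(v)=0$. So we may list $u$ and $v$ consecutively, in either order, keeping the other vertices fixed.
\end{proof}

As an example, let $D_1$ be $a\to u\to v\to b$ and let $D_2$ be $a\leftarrow u\leftarrow v\leftarrow b$. Reversing only $uv$ in either graph would create an immorality. The construction gives
\begin{center}
\begin{tabular}{crrrr}
\toprule
 & $a$ & $u$ & $v$ & $b$\\
\midrule
$h_1$ & $-2$ & $-1$ & $0$ & $1$\\
$h_2$ & $1$ & $0$ & $-1$ & $-2$\\
$h$ & $1$ & $0$ & $0$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
and the resulting pair is $a\leftarrow u\to v\to b$ and $a\leftarrow u\leftarrow v\to b$.

\section{Cost-Optimal Intervention Design}
We turn to the main theorem. Give each vertex $x$ a cost $w_x\ge 0$, and write $w(A)=\sum_{x\in A}w_x$. The cost of a design $\cI$ is $\sum_{I\in\cI}w(I)$.\footnote{Costs are written as real numbers in \cite{KDV}, with nonnegativity left implicit. It cannot be dropped: On a triangle with all costs $-1$, the design in Theorem~\ref{thm:cost} becomes cheaper if we add an intervention on two vertices.}

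\begin{theorem}
\label{thm:cost}
Let $G$ and $\cD$ be as in any case of Theorem~\ref{thm:sep}, and let $S$ be a maximum weighted independent set of $G$. The color classes of any proper coloring of $G-S$ form a design that learns $\cD$, and its cost $w(V\setminus S)$ is minimum among all designs that learn $\cD$. If $G$ is chordal, such a design with at most $\chi(G)$ interventions can be found in polynomial time.
\end{theorem}
\begin{proof}
Deferred to the appendix.
\end{proof}

Case (a) with $G$ chordal is \cite[Theorem 2]{KDV}. In case (b), the hypothesis for the running time always holds, since the undirected components of an essential graph are chordal \cite{AMP}.

\section{Appendix}

\subsection*{Proof of Theorem \ref{thm:sep}}
Let $uv$ be an edge of $G$. Suppose some $I\in\cI$ separates it, say $v\in I$ and $u\notin I$. Then a candidate $D$ contains $u\to v$ exactly when $uv$ is missing from the skeleton of $D^I$, so the edge is learned.

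Suppose now that no set of $\cI$ separates $uv$. There are equivalent candidates $D,D'$ that differ only in the direction of $uv$:
\begin{enumerate}
\item[(a)] Take the forward orientations for the orderings $(u,v,\dots)$ and $(v,u,\dots)$, with the same tail. The head of $uv$ has no other parent in either DAG, so $uv$ lies in no immorality, and the two DAGs are equivalent.
\item[(b)] By the definition of $G$, two candidates disagree on $uv$. Apply Lemma~\ref{lem:max}.
\item[(c)] Proceed as in (a), using Lemma~\ref{lem:peo} below with $C=\{u,v\}$ to make both orderings PEOs.
\end{enumerate}

Let $I\in\cI\cup\{\emptyset\}$. If $u,v\in I$, then $D^I=D'^I$. Otherwise $u,v\notin I$, and $D^I,D'^I$ differ only in the direction of $uv$. They are equivalent provided that $uv$ lies in no immorality of either. By symmetry, consider $x\to v\leftarrow u$ in $D^I$, with $x\ne u$. This is not an immorality of $D$, because $D'$ lacks it, so $x$ and $u$ are adjacent in $D$. The path $x\to v\to u$ in the acyclic graph $D'$ forces $x\to u$ in $D'$, and hence in $D$. Since $u\notin I$, this arrow survives in $D^I$, as required.

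Thus $D$ and $D'$ have the same outcomes, and $uv$ is not learned. The last assertion of the theorem follows because all candidates agree on the edges outside $G$. \qed

\begin{lemma}
\label{lem:peo}
For every clique $C$ of a chordal graph $G$, some PEO starts with the vertices of $C$. It remains a PEO when these vertices are permuted.
\end{lemma}
\begin{proof}
The second statement is immediate from the definition. For the first, use induction on $n$, the empty graph being trivial. Let $s$ be simplicial. If $s\notin C$, append $s$ to a PEO of $G-s$ that starts with $C$. If $s\in C$, put $s$ in front of a PEO of $G-s$ that starts with $N(s)$. The result is a PEO, since it starts with the clique $\{s\}\cup N(s)$ and no later vertex is adjacent to $s$. This clique contains $C$, so we can permute it to bring $C$ to the front.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:cost}}
Let $\cI$ learn $\cD$, and let $T$ be the set of vertices that belong to none of its interventions. By Theorem~\ref{thm:sep}, $T$ is independent in $G$. Every other vertex is paid for at least once, so
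\[
\sum_{I\in\cI}w(I)\ \ge\ w(V\setminus T)\ \ge\ w(V\setminus S).
\]
The color classes of $G-S$ cost exactly $w(V\setminus S)$. Every edge of $G$ has an endpoint outside $S$, and the color class of that endpoint omits the other one. Hence these classes learn $\cD$ by Theorem~\ref{thm:sep}. For chordal $G$, the two algorithms below find $S$ and color $G-S$ with at most $\chi(G)$ colors in polynomial time. \qed

\subsection*{The Algorithms of Frank and Gavril}
Let $H$ be a nonempty chordal graph and let $s$ be a simplicial vertex. Each algorithm makes one recursive call on $H-s$, and stops at the empty graph.

\emph{Coloring.} Color $H-s$ recursively, and give $s$ the smallest positive integer not used on $N(s)$. This is at most $|N(s)|+1\le\chi(H)$, because $\{s\}\cup N(s)$ is a clique.

\emph{Independent set.} Here we allow weights of either sign. Put $t=\max(w_s,0)$, and obtain weights $w'$ on $H-s$ by subtracting $t$ from each vertex of $N(s)$. For an independent set $T$ of $H-s$, consider its best extension to $H$, namely the heavier independent set among $T$ and $T\cup\{s\}$. If $T$ misses $N(s)$, this extension has weight $w(T)+t=w'(T)+t$. Otherwise $T$ meets the clique $N(s)$ exactly once, and the extension has weight $w(T)=w'(T)+t$. So it suffices to maximize $w'(T)$ recursively and return the best extension of $T$.

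A simplicial vertex can be found by inspection in $O(n^3)$ steps, so both algorithms use $O(n^4)$ operations. For rational costs, clear denominators and let $W$ be the largest cost. Weights never increase, so each step subtracts at most $W$, and all weights remain integers in $[-nW,W]$. The bit complexity is therefore polynomial as well.

\end{document}
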